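\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\A}{\mathcal{A}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ind}{\mathbf{1}}
\DeclareMathOperator{\E}{\mathsf{E}}
\DeclareMathOperator{\Prob}{\mathsf{P}}
\newcommand{\ip}[2]{\langle #1,\,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}

\title{A Short Proof of the Full Implementation Theorems\\
for Nonatomic Concave Potential Games}
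\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the full implementation theorems of
Koessler, Scarsini, and Tomala for symmetric nonatomic games with finitely many
actions and states. If the potential is strictly concave in each state, every
Bayes correlated Wardrop equilibrium is approximated by the unique equilibrium
outcome of a finite direct information structure. If the potential is only
concave, on a neighborhood of the set of flows, its expected total payoff is
approximated in all equilibria. Both results are exact when the target has
finite support and rational flows. The proof draws recommendations by
systematic sampling and compares an arbitrary equilibrium with the target
through a single inequality.

\medskip\noindent
\textsc{Keywords}: Bayes correlated equilibrium, full implementation,
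nonatomic games, potential games, systematic sampling, variational inequalities.
\end{abstract}

\section{Introduction}
\label{se:introduction}

In a nonatomic game, a designer who observes the state can influence the
distribution of actions, or flow, by sending private signals. The
state-dependent laws of flows that are compatible with obedience are the Bayes
correlated Wardrop equilibria (BCWE). Once the signals are fixed, however,
players may settle on any Bayesian Wardrop equilibrium (BWE) of the resulting
game. Full implementation asks that all these equilibria deliver what the
designer intended.

\citet{KST26} study this question when actions and states are finite and the
designer addresses finitely many populations. Their main result (Theorem~5.5)
assumes a strictly concave potential in each state. It says that any BCWE can be
approximated by the unique BWE outcome of some direct information structure.
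Their Theorem~5.9 assumes only a concave potential and approximates the expected
total payoff in every BWE. In both theorems the error is zero if the BCWE has
finite support and rational flows.

The difficulty lies in the approximate statements. There, obedience need not be
an equilibrium, and the actual equilibria are not known explicitly. The original
proof reduces to finite support by a density theorem, rounds the flows, and
shows that obedience is an approximate equilibrium. It then passes to an
auxiliary multi-population game, shows that approximate equilibria nearly
maximize its potential, and compares near-maximizers with maximizers.

We prove both theorems without any of these steps. The designer draws a flow $Y$
from the target BCWE itself. Each of $K$ populations is then told to play $a$
with probability exactly $Y_a$, in such a way that the recommended flow is
within $1/K$ of $Y$. Let $Z$ be the flow in any BWE, and let $u$ be the vector
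of payoffs. The BCWE conditions for $Y$, the concavity of the potential, and the
BWE conditions for $Z$ give, in this order, the three inequalities
\begin{equation}
\label{eq:chain}
0\;\le\;\E\ip{u(Y)}{Y-Z}\;\le\;\E\ip{u(Z)}{Y-Z}\;\le\;M/K,
\end{equation}
where $M$ is a bound on payoffs. The two middle terms are therefore close to
each other and to zero. Under strict concavity this forces $Z$ to be close to
$Y$ (Theorem~\ref{th:strict}). Under concavity on a neighborhood of the set of
flows it forces their expected total payoffs to be close
(Theorem~\ref{th:weak}). The proofs use only compactness and first-order
calculus, and they invoke no result from the papers cited.

Since $M$ depends only on the game, the number of populations needed for a given
precision does not depend on the target. This uniformity also settles a point in
the original argument. There, the information structure is built for a given
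equilibrium tolerance, while Claims~5.8 and~5.10 supply the tolerance for a
given structure, and the two choices are not shown to be compatible.

\subsection{Related Literature}

The model and the implementation theorems are due to \citet{KST26}, whose proof
is the only one we know. They build on the Bayes correlated equilibrium of
\citet{BM16}, its nonatomic version in \citet{KST25}, and the information
structures of \citet{WAO21}. They also report related results for congestion
games with infinite information structures in \citet[Chapter~5]{Mas25}, which we
have not consulted.

The tools used here are known. The lottery that assigns recommendations is the
systematic sampling of \citet{Mad49}. \citet[Example~1]{ACC25} use the same
random rotation to send messages to a continuum of users in routing games, where
it causes no rounding error. They also prove uniqueness of equilibrium link
flows in their model. We apply the rotation to finitely many populations, in
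place of the deterministic rounding and uniform assignment of \citet{KST26}.

The variational form of Wardrop equilibrium goes back to \citet{Smi79} and
\citet{Daf80}, and existence through a potential to \citet{BMW56}; see also
\citet{San01}. Adding two variational inequalities is the standard route to
uniqueness, taken for Bayesian games by \citet{Ui16}. Comparing a correlated
equilibrium with a Nash equilibrium through first-order conditions is the idea
of \citet{Ney97} and \citet{Ui08}. \citet[Proposition~4]{KST25} give a nonatomic
counterpart under complete information. Lemma~\ref{le:gap}(b) below is the
observation of \citet{Man88} that the gradient of a convex program is constant
on its solution set. Our contribution is to combine the sampling with this
comparison, so that it is made directly against the unrounded target.

\subsection{Organization of the Paper}

Section~\ref{se:model} recalls the model. Section~\ref{se:partial} constructs
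the information structure. Section~\ref{se:full} proves the two full
implementation theorems. Section~\ref{se:nopotential}, which is not needed for
these proofs, extends them to some games without a potential.
Appendix~\ref{se:symbols} collects the symbols.

\subsection{Notation}

For a finite set $A$ and $\gamma>0$, we write $\Delta_\gamma(A)$ for the
nonnegative vectors in $\R^A$ whose coordinates add up to $\gamma$, and
$\Delta(A)$ for $\Delta_1(A)$. The scalar product is $\ip{\cdot}{\cdot}$ and
$\norm{\cdot}$ is the sup norm.

\section{The Model}
\label{se:model}

The definitions are those of \citet{KST26}, written with random variables.

A \emph{basic game} $\Gamma=(\A,\Theta,p,u)$ has a finite action set $\A$, a
finite state set $\Theta$, a prior $p$ with full support, and a continuous map
$u\colon\Y\times\Theta\to\R^{\A}$, where $\Y\coloneqq\Delta(\A)$ is the set of
\emph{flows}. Action $a$ pays $u_a(y,\theta)$ at flow $y$ in state $\theta$. We
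put $M\coloneqq\max_{y,\theta}\sum_a|u_a(y,\theta)|$.

The random state, with law $p$, is denoted by $\vartheta$. We omit it when a
function is evaluated at random flows, so that $u(Y)$ stands for
$u(Y,\vartheta)$. An \emph{outcome} $\mu$ specifies a Borel probability measure
$\mu(\cdot\mid\theta)$ on $\Y$ for each state.

\begin{definition}
Let $Y$ have conditional law $\mu(\cdot\mid\vartheta)$. The outcome $\mu$ is a
\emph{Bayes correlated Wardrop equilibrium} (BCWE) if
\begin{equation}
\label{eq:bcwe}
\E[Y_a\,u_a(Y)]\ge\E[Y_a\,u_b(Y)]\qquad\text{for all }a,b\in\A .
\end{equation}
\end{definition}

An \emph{information structure} $\I$ splits the players into finitely many
populations $k$, with sizes $\gamma^k>0$ adding up to one. Population $k$
observes a type $\tau^k$ in a finite set $\T^k$, and the profile
$\tau=(\tau^k)_k$ has a given conditional law $\pi(\cdot\mid\vartheta)$.

An \emph{interim flow profile} chooses $z^k(t)\in\Delta_{\gamma^k}(\A)$ for each
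$k$ and each $t\in\T^k$. Its \emph{total flow} is
$Z\coloneqq\sum_k z^k(\tau^k)$, and its \emph{outcome} is the conditional law of
$Z$ given $\vartheta$. Its \emph{interim payoffs} are the vectors
$v^k(t)\coloneqq\E[u(Z)\mid\tau^k=t]$, for types of positive probability.

\begin{definition}
Let $\alpha\ge0$. An interim flow profile is a (Bayesian Wardrop)
\emph{$\alpha$-equilibrium} of $(\Gamma,\I)$ if
$v^k_a(t)\ge\max_b v^k_b(t)-\alpha$ whenever $\Prob(\tau^k=t)>0$ and
$z^k_a(t)>0$. A $0$-equilibrium is called a \emph{Bayesian Wardrop equilibrium}
(BWE).
\end{definition}

The structure is \emph{direct} if $\T^k=\A$ for all $k$. In the \emph{obedient}
profile of a direct structure, all of population $k$ plays $\tau^k$.

We use the equilibrium conditions in their variational form.

\begin{lemma}
\label{le:vi}
The total flow $Z$ of an $\alpha$-equilibrium satisfies
\begin{equation}
\label{eq:vi}
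\E\ip{u(Z)}{W-Z}\le\alpha
\end{equation}
for the total flow $W$ of every interim flow profile. Conversely, a profile with
this property for $\alpha=0$ is a BWE.
\end{lemma}

\begin{proof}
Let $W=\sum_k w^k(\tau^k)$. Conditioning the $k$-th summand on $\tau^k$ gives
\begin{equation}
\label{eq:expand}
\E\ip{u(Z)}{W-Z}=\sum_{k,t}\Prob(\tau^k=t)\,\ip{v^k(t)}{w^k(t)-z^k(t)},
\end{equation}
where the sum is over types of positive probability. In an $\alpha$-equilibrium,
the scalar product on the right is at most $\gamma^k\alpha$, and \eqref{eq:vi}
follows. If the profile is not a BWE, some such type puts mass on an inferior
action. Moving that mass to a better action, and changing nothing else, makes
\eqref{eq:expand} positive.
\end{proof}

\section{Partial Implementation}
\label{se:partial}

Fix a BCWE $\mu$ and an integer $K\ge1$. The direct information structure $\I_K$
has populations $k=1,\dots,K$, each of size $1/K$. Its types are generated as
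follows.
\begin{enumerate}
\item Draw $Y$ from $\mu(\cdot\mid\vartheta)$. Using a fixed order on $\A$, cut
the circle $\R/\mathbb{Z}$ into consecutive half-open arcs, starting at $0$,
where the arc labeled $a$ has length $Y_a$.
\item Draw $\xi$ uniformly on the circle, independently of $(\vartheta,Y)$. Let
$\tau^k$ be the label of the arc that contains $\xi+k/K$.
\end{enumerate}
We take $\pi$ to be the conditional law of $\tau$ given $\vartheta$. It is a law
on the finite set $\A^K$, whatever the support of $\mu$. Let $X$ be the total
flow of the obedient profile, so that $KX_a$ is the number of populations told
to play $a$.

\begin{lemma}
\label{le:sampling}
The structure $\I_K$ has the following properties.
\begin{enumerate}
\item[(a)] $\E[\ind\{\tau^k=a\}\,u_b(Y)]=\E[Y_a\,u_b(Y)]$ for all $k,a,b$.
\item[(b)] $\norm{X-Y}\le1/K$, and $X=Y$ whenever $KY$ has integer coordinates.
\end{enumerate}
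\end{lemma}

\begin{proof}
The point $\xi+k/K$ is uniform and independent of $(\vartheta,Y)$. Hence
$\Prob(\tau^k=a\mid\vartheta,Y)=Y_a$, which gives (a). Among $K$ equally spaced
points, a half-open arc of length $Y_a$ contains either $\lfloor KY_a\rfloor$ or
$\lceil KY_a\rceil$, which gives (b).
\end{proof}

If $\mu$ has finite support and rational flows, we call $K$ a \emph{denominator}
of $\mu$ when $Ky$ has integer coordinates for all $y$ in the support. In that
case $X=Y$ almost surely.

The partial implementation result of \citet[Theorem~4.1]{KST26} follows at once.
Only its last assertion is used later.

\begin{theorem}
\label{th:partial}
Let $\mu$ be a BCWE, let $\psi\colon\Y\times\Theta\to\R$ be continuous, and let
$\varepsilon>0$. For all large $K$, the obedient profile is an
$\varepsilon$-equilibrium of $(\Gamma,\I_K)$, and its outcome $\nu$ satisfies
\begin{equation}
\label{eq:close}
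\Bigl|\int\psi(y,\theta)\,d\mu(y\mid\theta)
-\int\psi(y,\theta)\,d\nu(y\mid\theta)\Bigr|\le\varepsilon
\qquad\text{for all }\theta\in\Theta .
\end{equation}
If $\mu$ has finite support and rational flows, with denominator $K$, then the
obedient profile is a BWE with outcome $\mu$.
\end{theorem}

\begin{proof}
By Lemma~\ref{le:sampling}(a) and \eqref{eq:bcwe}, we have
$\E[u_a(Y)-u_b(Y)\mid\tau^k=a]\ge0$ whenever $\Prob(\tau^k=a)>0$. By
Lemma~\ref{le:sampling}(b) and uniform continuity, replacing $Y$ with $X$
changes $\psi$ and each payoff by at most $\varepsilon/2$ when $K$ is large. It
changes nothing when $K$ is a denominator.
\end{proof}

Outside the rational case, the equilibria of $(\Gamma,\I_K)$ may all be
disobedient.

\begin{example}
Take the entry game of \citet[Example~3.2]{KST26} with equally likely states $0$
and $1$. Staying out pays $u_a=0$ and entering pays $u_b=y_a-\theta$. Consider
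the BCWE with $Y_a=\sqrt2/4$ in state $0$ and $Y_a=(2+\sqrt2)/4$ in state $1$.
The constraint for staying out binds: $\E[Y_a(Y_a-\vartheta)]=0$. Since
$\E[X\mid\vartheta,Y]=Y$ and $Y_a$ is irrational,
\[
\E[X_a\,u_b(X)]=\E[X_a(X_a-\vartheta)]=\E[(X_a-Y_a)^2]>0 .
\]
So, for every $K$, some population that is told to stay out would rather enter.
\end{example}

\section{Potential Games and Full Implementation}
\label{se:full}

\subsection{Potential Games}

\begin{definition}
A \emph{potential} in state $\theta$ is a continuously differentiable function
$\Phi_\theta$ on an open set $\widetilde\Y\subseteq\R^{\A}$ containing $\Y$,
such that $\nabla\Phi_\theta(y)=u(y,\theta)$ for all $y\in\Y$.
\end{definition}

Shrinking $\widetilde\Y$ if necessary, we take it to be convex. A \emph{concave
potential} is one that is concave on its domain $\widetilde\Y$. Congestion games
with nondecreasing costs and Cournot games with nonincreasing inverse demand
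have one: extend the cost or demand functions by constants to all of $\R$ in the
usual integral formulas. Strict concavity will be required only on $\Y$, with no
condition outside it.

Concavity enters the proofs only through the continuous function
\begin{equation}
\label{eq:gap}
D(y,z,\theta)\coloneqq\ip{u(y,\theta)-u(z,\theta)}{z-y},
\qquad (y,z,\theta)\in\Y\times\Y\times\Theta .
\end{equation}

\begin{lemma}
\label{le:gap}
Let $\Phi_\theta$ be a potential in state $\theta$, and let $y,z\in\Y$.
\begin{enumerate}
\item[(a)] If $\Phi_\theta$ is strictly concave on $\Y$, then
$D(y,z,\theta)\ge0$, with equality only if $y=z$.
\item[(b)] If $\Phi_\theta$ is concave on $\widetilde\Y$, then
$D(y,z,\theta)\ge0$, with equality only if $u(y,\theta)=u(z,\theta)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $B_y(w)\coloneqq\Phi_\theta(y)+\ip{u(y,\theta)}{w-y}-\Phi_\theta(w)$ be the
height of the tangent plane at $y$ above the graph. Then
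$D(y,z,\theta)=B_y(z)+B_z(y)$. In case (a), both terms are positive unless
$y=z$. In case (b), $B_y$ and $B_z$ are nonnegative on $\widetilde\Y$. If
$D(y,z,\theta)=0$, then $z$ minimizes $B_y$ on this open set, so
$0=\nabla B_y(z)=u(y,\theta)-u(z,\theta)$.
\end{proof}

A standard compactness argument makes these equality cases quantitative.

\begin{lemma}
\label{le:compact}
Suppose that $D\ge0$. Let $f\colon\Y\times\Y\times\Theta\to\R$ be continuous and
vanish wherever $D$ does. For every $\delta>0$ there is $C\ge0$ such that
$|f|\le\delta+CD$.
\end{lemma}

\begin{proof}
On the compact set where $|f|\ge\delta$, the function $D$ is positive, so
$|f|/D$ is bounded by some $C\ge0$. Elsewhere $|f|<\delta$.
\end{proof}

\subsection{Full Implementation}

We start with existence and uniqueness.

\begin{proposition}
\label{pr:unique}
If $\Gamma$ has a potential in each state, then $(\Gamma,\I)$ has a BWE for
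every information structure $\I$. If the potentials are strictly concave on
$\Y$, the BWE outcome is unique.
\end{proposition}

\begin{proof}
Maximize $\E\Phi_\vartheta(Z)$ over the compact convex set of interim flow
profiles. At a maximizer, the derivative toward a profile with total flow $W$ is
$\E\ip{u(Z)}{W-Z}\le0$. By Lemma~\ref{le:vi}, the maximizer is a BWE.

Let $Z$ and $Z'$ be the total flows of two BWE. Applying \eqref{eq:vi} to each
against the other and adding gives $\E D(Z,Z')\le0$. By Lemma~\ref{le:gap}(a),
$Z=Z'$ almost surely. As $p$ has full support, the outcomes coincide.
\end{proof}

The main theorem contains Theorem~5.5 and Proposition~5.6 of \citet{KST26}.

\begin{theorem}
\label{th:strict}
Suppose that in each state $\Gamma$ has a potential that is strictly concave on
$\Y$, and let $\mu$ be a BCWE. Then $(\Gamma,\I_K)$ has a unique BWE outcome
$\mu^*_K$ for every $K$, and the following hold.
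\begin{enumerate}
\item[(a)] For every continuous $\psi\colon\Y\times\Theta\to\R$ and every
$\varepsilon>0$, there are $K_0$ and $\alpha>0$, independent of $\mu$, such that
for all $K\ge K_0$ every $\alpha$-equilibrium outcome $\nu$ of $(\Gamma,\I_K)$
satisfies \eqref{eq:close}. In particular, $\mu^*_K$ does.
\item[(b)] If $\mu$ has finite support and rational flows, with denominator $K$,
then $\mu^*_K=\mu$, and the obedient profile is a BWE with this outcome.
\end{enumerate}
\end{theorem}

The construction of $\I_K$ places the target flow $Y$ and any equilibrium flow
$Z$ on the same probability space. The proof compares them by the next
proposition, which is the precise form of \eqref{eq:chain} and holds in every
basic game.

\begin{proposition}
\label{pr:key}
Let $\mu$ be a BCWE, let $Z$ be the total flow of an $\alpha$-equilibrium of
$(\Gamma,\I_K)$, and put $R\coloneqq\E\ip{u(Y)}{Y-Z}$. Then $R\ge0$ and
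\begin{equation}
\label{eq:key}
R+\E D(Y,Z)\;\le\;\alpha+M\E\norm{X-Y}\;\le\;\alpha+M/K .
\end{equation}
\end{proposition}

\begin{proof}
We have $Z_b=\sum_{k,a}\ind\{\tau^k=a\}\,z^k_b(a)$, and $\sum_{k,b}z^k_b(a)=1$
for each $a$. Lemma~\ref{le:sampling}(a) and \eqref{eq:bcwe} therefore give
\[
\E\ip{u(Y)}{Z}
=\sum_{k,a,b}z^k_b(a)\,\E[Y_a\,u_b(Y)]
\le\sum_a\E[Y_a\,u_a(Y)]
=\E\ip{u(Y)}{Y},
\]
that is, $R\ge0$. By the definition of $D$,
\[
R+\E D(Y,Z)=\E\ip{u(Z)}{Y-Z}=\E\ip{u(Z)}{X-Z}+\E\ip{u(Z)}{Y-X}.
\]
The first term on the right is at most $\alpha$, by \eqref{eq:vi} with $W=X$.
The second is at most $M\E\norm{X-Y}$, which is at most $M/K$ by
Lemma~\ref{le:sampling}(b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:strict}]
Proposition~\ref{pr:unique} gives existence and uniqueness. Together with the
last assertion of Theorem~\ref{th:partial}, it gives (b).

For (a), let $f(y,z,\theta)\coloneqq\psi(y,\theta)-\psi(z,\theta)$ and
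$\delta\coloneqq\frac{\varepsilon}{2}\min_\theta p(\theta)$. By
Lemma~\ref{le:gap}(a), Lemma~\ref{le:compact} applies. Its constant $C$ does not
depend on $\mu$, $K$, or $\alpha$. Choose $K_0$ and $\alpha>0$ with
$C(\alpha+M/K_0)\le\delta$. Let $K\ge K_0$, and take an $\alpha$-equilibrium
with total flow $Z$ and outcome $\nu$. By Proposition~\ref{pr:key}, for every
$\theta$,
\begin{align*}
p(\theta)\,\Bigl|\int\psi(y,\theta)\,d\mu(y\mid\theta)
-\int\psi(y,\theta)\,d\nu(y\mid\theta)\Bigr|
&\le\E|f(Y,Z)|\\
&\le\delta+C\,\E D(Y,Z)\le2\delta\le\varepsilon\,p(\theta).\qedhere
\end{align*}
\end{proof}

Taking $f(y,z,\theta)=L\norm{y-z}$ in this proof shows that the same $K_0$ and
$\alpha$ serve all functions $\psi$ that are $L$-Lipschitz in the flow.

We turn to the total payoff $U(y,\theta)\coloneqq\ip{u(y,\theta)}{y}$. The next
result contains Theorem~5.9 of \citet{KST26}.

\begin{theorem}
\label{th:weak}
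Suppose that in each state $\Gamma$ has a potential that is concave on its
domain $\widetilde\Y$, and let $\mu$ be a BCWE. For every $\varepsilon>0$ there
are $K_0$ and $\alpha>0$, independent of $\mu$, such that for all $K\ge K_0$
every $\alpha$-equilibrium outcome $\nu$ of $(\Gamma,\I_K)$ satisfies
\begin{equation}
\label{eq:payoff}
\Bigl|\sum_\theta p(\theta)\int U(y,\theta)\,d\mu(y\mid\theta)
-\sum_\theta p(\theta)\int U(y,\theta)\,d\nu(y\mid\theta)\Bigr|\le\varepsilon .
\end{equation}
If $\mu$ has finite support and rational flows, with denominator $K$, then every
BWE outcome of $(\Gamma,\I_K)$ satisfies \eqref{eq:payoff} with $\varepsilon=0$.
\end{theorem}

\begin{proof}
Let $f(y,z,\theta)\coloneqq\ip{u(y,\theta)-u(z,\theta)}{z}$. By
Lemma~\ref{le:gap}(b), $D\ge0$ and $f$ vanishes wherever $D$ does. Let $C$ be
given by Lemma~\ref{le:compact} for $\delta=\varepsilon/2$. For an
$\alpha$-equilibrium with total flow $Z$, the difference in \eqref{eq:payoff} is
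\begin{equation}
\label{eq:split}
\E U(Y)-\E U(Z)=R+\E f(Y,Z).
\end{equation}
By Proposition~\ref{pr:key}, both $R$ and $\E D(Y,Z)$ lie in $[0,\alpha+M/K]$.
So the absolute value of \eqref{eq:split} is at most
$\varepsilon/2+(1+C)(\alpha+M/K)$. This is at most $\varepsilon$ for small
$\alpha$ and large $K$.

If $K$ is a denominator and $\alpha=0$, then $X=Y$ almost surely, and
\eqref{eq:key} gives $R=\E D(Y,Z)=0$. Hence $f(Y,Z)=0$ almost surely, and
\eqref{eq:split} vanishes.
\end{proof}

Unlike Theorem~\ref{th:strict}, this result is false if concavity is assumed
only on $\Y$.

\begin{example}
Take one state and two actions, with $u_a(y)=u_b(y)=y_a$. The function
$\Phi(y)=y_a(y_a+y_b-1)$ is a potential. It is zero, hence concave, on $\Y$.
Under any information structure, every interim flow profile is a BWE. Since
$U(y)=y_a$, the total payoffs $0$ and $1$ both occur in equilibrium. So
\eqref{eq:payoff} cannot hold for all BWE when $\varepsilon<1/2$.
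\end{example}

\section{Games Without a Potential}
\label{se:nopotential}

The potential was used only for Lemma~\ref{le:gap} and for the existence of a
BWE. The proofs therefore extend to other games, including those that are
strictly stable in each state in the sense of \citet{HS09}, which is case (a)
below.

\begin{proposition}
Let $\Gamma$ be a basic game with $D\ge0$.
\begin{enumerate}
\item[(a)] If $D(y,z,\theta)=0$ implies $y=z$, the conclusions of
Theorem~\ref{th:strict} hold.
\item[(b)] If $D(y,z,\theta)=0$ implies $u(y,\theta)=u(z,\theta)$, the
conclusions of Theorem~\ref{th:weak} hold.
\end{enumerate}
\end{proposition}

\begin{proof}
Only existence needs a new argument. By \citet{HS66}, if $S\subset\R^n$ is
nonempty, compact, and convex, and $F\colon S\to\R^n$ is continuous, then some
$z\in S$ satisfies $\ip{F(z)}{w-z}\le0$ for all $w\in S$. Let $S$ be the set of
interim flow profiles, and let $F$ have components $\E[\ind\{\tau^k=t\}\,u(Z)]$.
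By \eqref{eq:expand} and Lemma~\ref{le:vi}, such a $z$ is a BWE.
\end{proof}

\appendix
\section{List of Symbols and Acronyms}
\label{se:symbols}

\begin{tabular}{@{}p{.15\textwidth}p{.8\textwidth}@{}}
$D$ & $\ip{u(y,\theta)-u(z,\theta)}{z-y}$, see \eqref{eq:gap}\\
$\I_K$ & direct structure with $K$ populations, see Section~\ref{se:partial}\\
$M$ & $\max_{y,\theta}\sum_a|u_a(y,\theta)|$\\
$R$ & $\E\ip{u(Y)}{Y-Z}$, see Proposition~\ref{pr:key}\\
$U$ & total payoff\\
$X$ & total flow of the obedient profile\\
$Y$ & flow drawn from the target $\mu$\\
$Z$ & total flow of the profile under study\\
$\vartheta$ & random state\\
BCWE & Bayes correlated Wardrop equilibrium\\
BWE & Bayesian Wardrop equilibrium
\end{tabular}

\end{document}
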